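# Efron's monotonicity property for random matrices, and the exact optimality of principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a matrix version of Hoeffding's covariance kernel is nonnegative, and deduce an Efron theorem for real symmetric matrices. Let $A$ have an orthogonally invariant law, and let $S$ be either $A$ plus invariant Gaussian noise or a Wishart matrix with covariance $A$. For every nondecreasing $f$ with $f(A)$ integrable, $\mathbb E[f(A)\mid S]$ has the eigenvectors of $S$, with its eigenvalues in the same order.

In these two Gaussian models, and in every finite dimension, principal component analysis is therefore the uniformly best equivariant estimator of a subspace, for both squared projection distance and reconstruction error. It is also admissible and exactly minimax on every invariant parameter set. In the Wishart model we require the dimension of the subspace to be at most the sample size. The same kernel shows that the projection risk is nonincreasing in each eigenvalue gap (each ratio, in the Wishart model), so the spiked model is least favourable. A $3\times3$ example shows that log-concavity alone does not give the matrix theorem.

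## 1. Introduction: a monotonicity property

We start from the following case of the theorem of Efron (1965).

**Proposition 1.1.** *Let $X$ and $Z$ be independent real random variables, where $Z$ has a positive log-concave density $q$. If $f$ is bounded and nondecreasing, then $I(s)=\mathbb E[f(X)\mid X+Z=s]$ is nondecreasing.*

*Proof.* Let $s<t$. The conditional law at $t$ has a density with respect to the one at $s$ that is proportional to $g(x)=q(t-x)/q(s-x)$, and $g$ is nondecreasing. If $F$ is the conditional distribution function at $s$, then $I(t)-I(s)$ is a positive multiple of
$$\operatorname{Cov}_F(f,g)=\iint\{F(x\wedge y)-F(x)F(y)\}\,df(x)\,dg(y).\tag{1.1}$$
The kernel in this identity of Hoeffding is nonnegative. ∎

Saumard and Wellner (2018) used this kernel to extend Efron's theorem to dependent real variables; see also Pellerey and Navarro (2022). The question of multidimensional summands is raised in Saumard and Wellner (2014, Section 7). In this paper the summands are symmetric $p\times p$ matrices, $p\ge2$.

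Place independent copies of $X$ and $X+Z$ on the diagonals of matrices $A$ and $S$. Proposition 1.1 says that $\mathbb E[f(A)\mid S]$ is a nondecreasing function of $S$. This formulation still makes sense when $A$ and $S$ do not commute. Write $S=\sum_i s_iu_iu_i^{\mathsf T}$ with $s_1\ge\dots\ge s_p$. We say that $(A,S)$ has the *monotonicity property* if, for every nondecreasing $f$ with $f(A)$ integrable,
$$\mathbb E[f(A)\mid S]=\sum_{i=1}^p I_i\,u_iu_i^{\mathsf T}\qquad\text{with } I_1\ge\dots\ge I_p\ \text{ a.s.}\tag{1.2}$$
The function $f$ need not be operator monotone. Step functions, which give spectral projections, are the most useful case.

We consider two models.

- **Model G.** We observe $S=A+\sigma Z$, where $\sigma>0$ and $Z$ is symmetric with density proportional to $\exp(-\operatorname{tr}Z^2/4)$.
- **Model W.** We observe $n$ independent $N(0,A)$ vectors $\xi_1,\dots,\xi_n$, where $A$ is positive definite, and we put $S=\sum_k\xi_k\xi_k^{\mathsf T}$. We allow $n<p$.

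Our main result, Theorem 3.1, establishes (1.2) in both models for every orthogonally invariant law of $A$. It rests on the positivity of a matrix counterpart of the kernel in (1.1), stated in Section 2 and proved in Section 5. Unlike the scalar theorem, (1.2) can fail for a sum of independent invariant log-concave matrices (Example 3).

The main application is to principal component analysis (PCA), which estimates a subspace by $\hat P_r=\sum_{i\le r}u_iu_i^{\mathsf T}$. In both models, with $r\le n$ in Model W, we show that no other estimator of a subspace does as well as $\hat P_r$ at all rotations of a given non-scalar matrix, even if its eigenvalues are known (Theorem 3.2). This covers losses that are affine in $\operatorname{tr}(f(A)Q)$, where $Q$ is the estimated projection. Section 4 then identifies the least favourable matrix under a gap condition.

These results are matrix analogues of the theorems of Bahadur and Goodman (1952) and Bechhofer (1954) on selecting the best of several populations. For PCA, finite-sample optimality has been known up to constant factors; see Vu and Lei (2013), Cai, Ma and Wu (2013), Reiss and Wahl (2020) and Wahl (2022). It is also known that the Bayes estimator of a subspace is the leading eigenspace of the posterior mean projection (Besson, Dobigeon and Tourneret, 2011). The missing step, which (1.2) supplies, is that this is the leading eigenspace of $S$.

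A second application concerns eigenvalue shrinkage. Sheena and Takemura (1992) showed that, under Stein's loss, an equivariant covariance estimator is inadmissible unless it preserves the order of the sample eigenvalues. That loss involves the natural parameter $A^{-1}$, for which ordering follows by rotating two eigenvectors in their plane. This argument fails for general $f$ (Example 1). Section 3.3 treats every nondecreasing $f$ under Frobenius loss, and shows that the limiting shrinkage function of Ledoit and Péché (2011) is nondecreasing when $\lim p/n\in(0,1)$.

Our proofs use the eigenvector flow of Dyson's Brownian motion (Dyson, 1962; Bru, 1989). The linear equation (5.3) for mean overlaps is known; see Allez, Bun and Bouchaud (2014) and Bourgade and Yau (2017). The idea of deriving positive correlations from an order-preserving evolution comes from Harris (1977) and Herbst and Pitt (1991). To our knowledge, Theorem 2.1 and its consequences for general spectra are new.

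## 2. Covariance identities

Let $\mathcal W=\{x\in\mathbb R^p:x_1\ge\dots\ge x_p\}$. For $x\in\mathbb R^p$, put $\Delta x_k=x_k-x_{k+1}$ and $D_x=\operatorname{diag}(x)$. For an orthogonal matrix $U$ with columns $u_i$, put
$$x^U=U^{\mathsf T}D_xU,\qquad\text{so that}\qquad x^U_{ij}=u_i^{\mathsf T}D_xu_j.$$
For $b,s\in\mathbb R^p$, consider the Harish-Chandra–Itzykson–Zuber, or matrix Bingham, probability measure on $O(p)$:
$$\pi_{b,s}(dU)\propto\exp\{\operatorname{tr}(D_bUD_sU^{\mathsf T})\}\,dU=\exp\Big\{\sum_i s_i\,b^U_{ii}\Big\}\,dU.$$
Here $dU$ is the Haar probability measure. For $i\ne j$ and $1\le k,m\le p-1$, define the kernel
$$K^{b,s}_{ij}(k,m)=\int\Big(\sum_{q\le k}U_{qi}U_{qj}\Big)\Big(\sum_{q\le m}U_{qi}U_{qj}\Big)\,\pi_{b,s}(dU).$$

**Proposition 2.1.** *Let $x,y\in\mathbb R^p$ and $i\neq j$. Under $\pi_{b,s}$ we have $\mathbb E\,x^U_{ij}=0$ and*
$$\operatorname{Cov}(x^U_{ij},y^U_{ij})=\sum_{k,m}K^{b,s}_{ij}(k,m)\,\Delta x_k\,\Delta y_m.\tag{2.1}$$
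*The diagonal means $I_i(x;b,s)=\mathbb E\,x^U_{ii}$ satisfy*
$$I_i(x;b,s)-I_j(x;b,s)=2(s_i-s_j)\sum_{k,m}K^{b,s}_{ij}(k,m)\,\Delta x_k\,\Delta b_m.\tag{2.2}$$

**Remark 2.1.** The function $F_i(k)=\sum_{q\le k}U_{qi}^2$ is a random distribution function on $\{1,\dots,p\}$. By orthogonality,
$$\sum_{j\ne i}K^{b,s}_{ij}(k,m)=\mathbb E\{F_i(k\wedge m)-F_i(k)F_i(m)\}.$$
Thus the kernels $K_{ij}$ split an averaged Hoeffding kernel into $p-1$ terms. Each term turns out to be nonnegative, although its integrand can be negative.

**Theorem 2.1.** *If $b,s\in\mathcal W$, then $K^{b,s}_{ij}(k,m)\ge0$ for all $i\ne j$ and all $k,m$. Moreover $K^{b,s}_{ij}(k,k)>0$.*

Combining this with (2.2) gives the following.

**Corollary 2.1.** *If $x,b,s\in\mathcal W$, then $I(x;b,s)\in\mathcal W$. If in addition $\Delta x_k\,\Delta b_k>0$ for some $k$, then $I_i>I_j$ whenever $s_i>s_j$.*

Proposition 2.1 and Theorem 2.1 are proved in Section 5.

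## 3. The monotonicity property for random matrices

### 3.1. A general result

Let $a,s\in\mathcal W$ be the spectra of $A$ and $S$. Write $S=UD_sU^{\mathsf T}$, with $U$ drawn uniformly from the orthogonal matrices that satisfy this equation. Functions act on vectors coordinatewise. Put
$$\eta(t)=\frac{t}{2\sigma^2}\ \text{ in Model G},\qquad \eta(t)=-\frac1{2t}\ \text{ in Model W}.$$
In each case $\eta$ is strictly increasing on the possible eigenvalues of $A$.

**Theorem 3.1.** *Consider Model G or Model W, and let $f$ be nondecreasing.*

*(a) For every fixed $A$, the conditional means $\mathbb E_A[u_i^{\mathsf T}f(A)u_i\mid s]$ equal $I_i(f(a);\eta(a),s)$ and are nonincreasing in $i$.*

*(b) If $A$ is random with an orthogonally invariant law, and the model holds conditionally on $A$, then $(A,S)$ has the monotonicity property (1.2).*

*Proof.* Let $A_0=0$ in Model G and $A_0=\mathrm{Id}$ in Model W. With respect to the law of the data under $A_0$, the law under $A$ has a positive density of the form
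$$c(a)\,h(s)\exp\{\operatorname{tr}(\eta(A)S)\}.\tag{3.1}$$
Under $A_0$ the law of $S$ is invariant, so $U$ is Haar distributed and independent of $s$. Write $A=VD_aV^{\mathsf T}$ with $V$ orthogonal. By (3.1), under $A$ the conditional law of $V^{\mathsf T}U$ given $s$ is $\pi_{\eta(a),s}$. Since $U^{\mathsf T}f(A)U=f(a)^{V^{\mathsf T}U}$, Corollary 2.1 gives (a).

For (b), we may take $V$ to be Haar distributed and independent of $a$. By (3.1) and Bayes' formula, the law of $V^{\mathsf T}U$ given $a$, the data and $U$ is again $\pi_{\eta(a),s}$. The off-diagonal means vanish by Proposition 2.1, so
$$\mathbb E[f(A)\mid a,\text{data}]=\sum_iI_i(f(a);\eta(a),s)\,u_iu_i^{\mathsf T}.\tag{3.2}$$
The vector of coefficients lies in the closed convex cone $\mathcal W$. It remains there after averaging over the posterior law of $a$. ∎

### 3.2. Principal components revisited

Fix $1\le r\le p-1$, with $r\le n$ in Model W. Then $s_r>s_{r+1}$ almost surely, so $\hat P_r$ is well defined. A *subspace estimator* is a measurable function $Q$ of the data whose values are orthogonal projections of rank $r$.

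**Theorem 3.2.** *In Model G or Model W, fix $A$, and let $f$ be nondecreasing and not constant on the spectrum of $A$. Put $A_V=VAV^{\mathsf T}$. Every subspace estimator $Q$ satisfies*
$$\int_{O(p)}\mathbb E_{A_V}\operatorname{tr}\big(f(A_V)Q\big)\,dV\ \le\ \mathbb E_A\operatorname{tr}\big(f(A)\hat P_r\big),\tag{3.3}$$
*with equality if and only if $Q=\hat P_r$ almost everywhere.*

*Proof.* Let $I_i=I_i(f(a);\eta(a),s)$. By (3.2), the left side equals $\mathbb E\sum_iI_i\,u_i^{\mathsf T}Qu_i$, where the expectation is under the Haar mixture.

There is a $k$ with $f(a_k)>f(a_{k+1})$, and then also $\eta(a_k)>\eta(a_{k+1})$. Corollary 2.1 gives, almost surely,
$$I_1\ge\dots\ge I_r>I_{r+1}\ge\dots\ge I_p.$$
The numbers $u_i^{\mathsf T}Qu_i$ lie in $[0,1]$ and sum to $r$. Hence $\sum_iI_i\,u_i^{\mathsf T}Qu_i\le I_1+\dots+I_r$, with equality exactly when $Q=\hat P_r$.

For $Q=\hat P_r$, the integrand in (3.3) does not depend on $V$, and so equals the right side. Finally, all the laws of the data have the same null sets, by (3.1). ∎

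When $a_r>a_{r+1}$, let $P_r(A)$ be the projection on the leading $r$ eigenvectors of $A$. With $\|\cdot\|$ the Frobenius norm, the squared projection distance and the excess reconstruction error are
$$L_1(A,Q)=\|Q-P_r(A)\|^2=2r-2\operatorname{tr}(P_r(A)Q),\qquad L_2(A,Q)=\sum_{k\le r}a_k-\operatorname{tr}(AQ).$$
We call $Q$ *equivariant* if rotating the data by $V$ replaces $Q$ with $VQV^{\mathsf T}$.

**Corollary 3.1.** *In Model G or Model W, let $\Theta$ be any orthogonally invariant parameter set, and let the loss be $L_1$ or $L_2$. For $L_1$, assume that $a_r>a_{r+1}$ on $\Theta$. Then, among subspace estimators:*

*(a) at every $A\in\Theta$, the risk of $\hat P_r$ is at most that of any equivariant estimator;*

*(b) $\hat P_r$ is minimax on $\Theta$;*

*(c) $\hat P_r$ is admissible on $\Theta$.*

*Proof.* Apply Theorem 3.2 on each orbit, with $f=\mathbf 1_{[a_r,\infty)}$ for $L_1$ and $f(t)=t$ for $L_2$. At scalar matrices $L_2$ vanishes identically, so these can be ignored.

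The average risk of $Q$ over the orbit of $A$ is at least the risk of $\hat P_r$ at $A$. This gives (b). It also gives (a), because an equivariant estimator has constant risk on orbits. If $Q$ is at least as good as $\hat P_r$ on one non-scalar orbit, then equality holds in (3.3) and $Q=\hat P_r$ almost everywhere. This gives (c). ∎

### 3.3. Monotonicity of optimal shrinkage

Consider estimators of $f(A)$ of the form $T_d=\sum_id_i(s)\,u_iu_i^{\mathsf T}$. Let $d^*(s)$ be the isotonic regression of $d(s)$, that is, its Euclidean projection on $\mathcal W$.

**Corollary 3.2.** *In Model G or Model W, for every $A$ and every nondecreasing $f$,*
$$\mathbb E_A\|T_{d^*}-f(A)\|^2+\mathbb E_A|d-d^*|^2\le\mathbb E_A\|T_d-f(A)\|^2.$$
*In particular, an estimator $T_d$ of finite risk is inadmissible unless $d(s)\in\mathcal W$ almost surely.*

*Proof.* Let $I=I(f(a);\eta(a),s)$. By Theorem 3.1(a),
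$$\mathbb E_A\big[\|T_d-f(A)\|^2\mid s\big]=|d-I|^2+|f(a)|^2-|I|^2.$$
Since $I\in\mathcal W$, the projection inequality gives $|d^*-I|^2+|d-d^*|^2\le|d-I|^2$. ∎

We next pass to large dimensions in Model W. Assume that $p/n\to\gamma\in(0,1)$, and that the spectra of the matrices $A$ lie in a fixed compact subset of $(0,\infty)$ and have a limiting distribution. For an interval $J$, put
$$N_p(J)=\frac1p\#\{i:s_i/n\in J\},\qquad T_p(J)=\frac1p\sum_{i:\,s_i/n\in J}u_i^{\mathsf T}Au_i.$$
By the Marchenko–Pastur theorem and Ledoit and Péché (2011), almost surely $N_p(J)\to\mu(J)$ and $T_p(J)\to\int_J\delta\,d\mu$. Here $\mu$ is the limiting sample spectral law, and
$$\delta(t)=\frac{t}{|1-\gamma-\gamma t\,m(t)|^2},\qquad m(t)=\lim_{\varepsilon\downarrow0}\int\frac{\mu(d\lambda)}{\lambda-t-\mathrm i\varepsilon}.$$

**Corollary 3.3.** *Under these assumptions, $\delta$ is nondecreasing outside a $\mu$-null set.*

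*Proof.* Let $J$ lie to the left of $J'$. Conditioning on $s$ and using Theorem 3.1(a) gives $\mathbb E[T_p(J)N_p(J')]\le\mathbb E[T_p(J')N_p(J)]$. By bounded convergence,
$$\mu(J')\int_J\delta\,d\mu\le\mu(J)\int_{J'}\delta\,d\mu.$$
Now shrink $J$ and $J'$ to Lebesgue points of $\delta$ with respect to $\mu$. ∎

## 4. Quantitative comparisons in the monotonicity property

One expects the estimation of $P_r(A)$ to become easier as the $r$-th gap of $A$ widens. Theorem 2.1 shows that the same is true of every other gap. Keep the assumptions on $r$ from Section 3.2, and put
$$\Phi_x(a)=\mathbb E_{D_a}\operatorname{tr}(D_x\hat P_r),\qquad x,a\in\mathcal W.$$

**Theorem 4.1.** *Let $x,a,a'\in\mathcal W$. In Model G, assume that $\Delta a'_k\ge\Delta a_k$ for all $k$. In Model W, assume that $a,a'$ are positive and that $a'_k/a'_{k+1}\ge a_k/a_{k+1}$ for all $k$. Then $\Phi_x(a')\ge\Phi_x(a)$.*

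*Proof.* Let $S_0$ have the law of $S$ under $D_a$. For $0\le\varepsilon\le1$, define
$$\begin{aligned}
&\text{Model G:}&&y=a'-a,&&a(\varepsilon)=a+\varepsilon y,&&S_\varepsilon=S_0+\varepsilon D_y;\\
&\text{Model W:}&&y=\log a'-\log a,&&a(\varepsilon)=ae^{\varepsilon y},&&S_\varepsilon=e^{\varepsilon D_y/2}S_0\,e^{\varepsilon D_y/2}.
\end{aligned}$$
Then $y$ and $a(\varepsilon)$ lie in $\mathcal W$, and $S_\varepsilon$ has the law of $S$ under $D_{a(\varepsilon)}$. Below, $s$, $U$ and $\hat P_r$ refer to $S_\varepsilon$.

Wherever $s_r>s_{r+1}$, first-order perturbation of a spectral projection gives
$$\frac{d\hat P_r}{d\varepsilon}=\sum_{i\le r<j}\frac{u_i^{\mathsf T}S_\varepsilon'u_j}{s_i-s_j}\,(u_iu_j^{\mathsf T}+u_ju_i^{\mathsf T}).$$
The numerator equals $y^U_{ij}$ in Model G and $\tfrac12(s_i+s_j)y^U_{ij}$ in Model W. Therefore
$$\frac d{d\varepsilon}\operatorname{tr}(D_x\hat P_r)=\sum_{i\le r<j}w_{ij}\,x^U_{ij}\,y^U_{ij},\tag{4.1}$$
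where $w_{ij}=2/(s_i-s_j)$ in Model G and $w_{ij}=(s_i+s_j)/(s_i-s_j)$ in Model W. In both cases $0\le w_{ij}\le w_{r,r+1}$.

We claim that $\sup_\varepsilon\mathbb E\,w_{r,r+1}<\infty$. Uniformly in $\varepsilon$, the density of the data is bounded by a constant times a centred isotropic Gaussian density. Under the latter, the joint density of the nonzero eigenvalues is proportional to $\prod_{i<j}(s_i-s_j)$ times a product of Gaussian or gamma densities. This cancels the denominator of $w_{r,r+1}$. The only remaining case is $r=n<p$ in Model W, where $w_{r,r+1}=1$. The claim follows.

Thus $\int_0^1w_{r,r+1}\,d\varepsilon<\infty$ almost surely. The gap $s_r-s_{r+1}$ is Lipschitz in $\varepsilon$, and in Model W the eigenvalue $s_r$ stays positive. A zero of the gap would make the integral diverge, so almost surely (4.1) holds on all of $[0,1]$.

Now integrate (4.1), apply Fubini's theorem and condition on $s$. As in the proof of Theorem 3.1, the conditional law of $U$ is $\pi_{\eta(a(\varepsilon)),s}$. By (2.1),
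$$\Phi_x(a')-\Phi_x(a)=\int_0^1\mathbb E\Big[\sum_{i\le r<j}w_{ij}\sum_{k,m}K_{ij}^{\eta(a(\varepsilon)),s}(k,m)\,\Delta x_k\,\Delta y_m\Big]\,d\varepsilon.$$
Every term is nonnegative by Theorem 2.1. ∎

Let $\mathbf 1_k\in\mathcal W$ consist of $k$ ones followed by zeros, and let $P=D_{\mathbf 1_r}$. For $\theta>0$, put
$$\begin{aligned}
&\text{Model G:}&&\Theta_\theta=\{A:a_r-a_{r+1}\ge\theta\},&&A_\theta=\theta P;\\
&\text{Model W:}&&\Theta_\theta=\{A\succ0:a_r\ge(1+\theta)a_{r+1}\},&&A_\theta=\mathrm{Id}+\theta P.
\end{aligned}$$

**Corollary 4.1.** *In both models, with the infimum taken over subspace estimators,*
$$\inf_Q\sup_{A\in\Theta_\theta}\mathbb E_A\|Q-P_r(A)\|^2=\sup_{A\in\Theta_\theta}\mathbb E_A\|\hat P_r-P_r(A)\|^2=\mathbb E_{A_\theta}\|\hat P_r-P\|^2.$$

*Proof.* The first equality is Corollary 3.1(b). The risk of $\hat P_r$ at $A$ is $2r-2\Phi_{\mathbf 1_r}(a)$. The matrix $A_\theta$ belongs to $\Theta_\theta$ and minimizes every gap (Model G) or every ratio (Model W) on this set. Theorem 4.1 gives the second equality. ∎

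**Remark 4.1.** Results for the spiked model now give exact minimax constants over the whole class $\Theta_\theta$. Take Model W with $r=1$, fixed $\theta$ and $p/n\to\gamma\in(0,1)$. Paul (2007) proved that, under $A_\theta$, $\operatorname{tr}(P\hat P_1)$ converges almost surely to $(1-\gamma/\theta^2)_+/(1+\gamma/\theta)$. Hence the minimax risk converges to
$$2\min\Big\{1,\ \frac{\gamma(1+\theta)}{\theta(\theta+\gamma)}\Big\}.$$

## 5. Proofs and examples for Section 2

Let $e_1,\dots,e_p$ be the standard basis. For $k\ne l$ and a symmetric matrix $M$, put
$$E_{kl}=e_le_k^{\mathsf T}-e_ke_l^{\mathsf T},\qquad J_{kl}=e_ke_l^{\mathsf T}+e_le_k^{\mathsf T},\qquad R_{kl}M=ME_{kl}-E_{kl}M.$$
Direct multiplication gives
$$R_{kl}D_x=(x_l-x_k)J_{kl},\qquad R_{kl}J_{kl}=2(e_ke_k^{\mathsf T}-e_le_l^{\mathsf T}).\tag{5.1}$$

### 5.1. Proofs of the covariance identities

*Proof of Proposition 2.1.* Changing the sign of $u_i$ preserves $\pi_{b,s}$ and changes the sign of $x^U_{ij}$. Hence $\mathbb E\,x^U_{ij}=0$. Since $x=x_p\mathbf 1_p+\sum_{k<p}\Delta x_k\mathbf 1_k$ and $u_i\perp u_j$, we have
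$$x^U_{ij}=\sum_{k<p}\Delta x_k\sum_{q\le k}U_{qi}U_{qj}.$$
This proves (2.1).

Replace $U$ by $Ue^{tE_{ij}}$. At $t=0$ the derivative of $x^U$ is $R_{ij}x^U$. So the derivative of $x^U_{ij}$ is $x^U_{jj}-x^U_{ii}$, and that of $\sum_qs_qb^U_{qq}$ is $2(s_i-s_j)b^U_{ij}$. The Haar integral of $x^U_{ij}\exp\{\sum_qs_qb^U_{qq}\}$ does not depend on $t$. Differentiating it yields
$$\mathbb E[x^U_{ii}-x^U_{jj}]=2(s_i-s_j)\,\mathbb E[x^U_{ij}b^U_{ij}].$$
Now (2.2) follows from (2.1). ∎

### 5.2. Positivity of the kernel

We use the following description of Dyson's Brownian motion. It is Theorem 2.3 of Bourgade and Yau (2017), after a linear change of time.

Let $b_1>\dots>b_p$. Let $B(t)$ be a symmetric matrix whose entries $B_{kl}$, $k<l$, and $B_{kk}/\sqrt2$ are independent standard Brownian motions. Write $c_{kl}=(\lambda_k-\lambda_l)^{-2}$. The system
$$d\lambda_k=dB_{kk}+\sum_{l\ne k}\frac{dt}{\lambda_k-\lambda_l},\qquad dU=U\sum_{k<l}\Big(\sqrt{c_{kl}}\,E_{kl}\,dB_{kl}+\tfrac12c_{kl}E_{kl}^2\,dt\Big),$$
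started at $\lambda(0)=b$ and $U(0)=\mathrm{Id}$, has a unique strong solution. Almost surely, for all $t$, we have $\lambda_1(t)>\dots>\lambda_p(t)$ and $U(t)\in O(p)$. The matrix $U(t)D_{\lambda(t)}U(t)^{\mathsf T}$ has the law of $D_b+B(t)$.

The path $\lambda$ is determined by the diagonal of $B$, so it is independent of the off-diagonal entries. Write $\mathbb E_\lambda$ for expectation given this path, and put $T=1/2$. Under $\mathbb E_\lambda$, the rates $c_{kl}$ are deterministic continuous functions on $[0,T]$. By Itô's formula, the bounded process $M(t)=x^{U(t)}$ solves
$$dM=L_tM\,dt+\sum_{k<l}\sqrt{c_{kl}}\,R_{kl}M\,dB_{kl},\qquad L_t=\tfrac12\sum_{k<l}c_{kl}(t)R_{kl}^2.\tag{5.2}$$
By (5.1), $L_t$ maps diagonal matrices to diagonal matrices. Hence $\mathbb E_\lambda\,x^{U(t)}=D_{x(t)}$, where
$$x_k'(t)=\sum_{l\ne k}c_{kl}(t)\,\{x_l(t)-x_k(t)\},\qquad x(0)=x.\tag{5.3}$$

The first lemma checks the usual criterion for a Markov generator to be stochastically monotone (Keilson and Kester, 1977).

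**Lemma 5.1.** *If $x\in\mathcal W$, then $x(t)\in\mathcal W$ for $0\le t\le T$.*

*Proof.* Put $d_k=x_k(t)-x_{k+1}(t)$. Subtracting consecutive equations in (5.3) gives
$$\begin{aligned}
d_k'={}&\sum_{l<k}(c_{kl}-c_{k+1,l})(d_l+\dots+d_{k-1})+\sum_{l>k+1}(c_{k+1,l}-c_{kl})(d_{k+1}+\dots+d_{l-1})\\
&-\Big(2c_{k,k+1}+\sum_{l<k}c_{k+1,l}+\sum_{l>k+1}c_{kl}\Big)d_k.
\end{aligned}$$
If $l<k$, then $\lambda_l$ is closer to $\lambda_k$ than to $\lambda_{k+1}$, so $c_{kl}\ge c_{k+1,l}$. If $l>k+1$, the reverse inequality holds.

Thus $d'=G(t)d$ for a continuous matrix $G(t)$ with nonnegative off-diagonal entries. Choose $\kappa$ so that all entries of $G(t)+\kappa\,\mathrm{Id}$ are nonnegative on $[0,T]$. Since $d(0)\ge0$, every term of the Picard series for $e^{\kappa t}d(t)$ is nonnegative. ∎

For $t\le T$, let $J^{\,t}_{kl}$ be the value at time $T$ of the solution of (5.2) started from $J_{kl}$ at time $t$.

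**Lemma 5.2.** *Let $x,y\in\mathbb R^p$, and let $x(t),y(t)$ be the corresponding solutions of (5.3). For $i\ne j$,*
$$\mathbb E_\lambda\big[x^{U(T)}_{ij}y^{U(T)}_{ij}\big]=\int_0^T\sum_{k<l}c_{kl}(t)\,\{x_k(t)-x_l(t)\}\{y_k(t)-y_l(t)\}\ \mathbb E_\lambda\big[(J^{\,t}_{kl})_{ij}^2\big]\,dt.\tag{5.4}$$

*Proof.* Let $M$ and $\tilde M$ solve (5.2) with the same Brownian motions. By Itô's formula, $\mathbb E_\lambda[M\otimes\tilde M]$ solves the finite-dimensional linear equation $C'=\mathcal L_tC$, where
$$\mathcal L_t=L_t\otimes\mathrm{Id}+\mathrm{Id}\otimes L_t+\sum_{k<l}c_{kl}(t)\,R_{kl}\otimes R_{kl}.$$
In particular, the propagator of this equation from time $t$ to time $T$ sends $J_{kl}\otimes J_{kl}$ to $\mathbb E_\lambda[J^{\,t}_{kl}\otimes J^{\,t}_{kl}]$.

The product of the means, $D_{x(t)}\otimes D_{y(t)}$, solves the same equation without the last sum. Put
$$C(t)=\mathbb E_\lambda\big[x^{U(t)}\otimes y^{U(t)}\big]-D_{x(t)}\otimes D_{y(t)}.$$
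Then $C(0)=0$ and, by (5.1),
$$C'=\mathcal L_tC+\sum_{k<l}c_{kl}(t)\,\{x_k(t)-x_l(t)\}\{y_k(t)-y_l(t)\}\,J_{kl}\otimes J_{kl}.$$
Solve this by variation of constants and take the $(i,j)$ entry in each tensor factor. The diagonal matrices contribute nothing to this entry, and (5.4) follows. ∎

*Proof of Theorem 2.1.* Suppose first that $b_1>\dots>b_p$, and let $x,y\in\mathcal W$. By Lemma 5.1, the integrand in (5.4) is nonnegative. Averaging over the paths $\lambda$ with a given endpoint, we obtain
$$\mathbb E\big[x^{U(T)}_{ij}y^{U(T)}_{ij}\mid\lambda(T)\big]\ge0\quad\text{a.s.}\tag{5.5}$$

Since $T=1/2$, the density of $D_b+B(T)$ at a symmetric matrix $H$ is proportional to
$$\exp(-\operatorname{tr}H^2/2)\,\exp\{\operatorname{tr}(D_bH)\}.$$
The first factor is orthogonally invariant. So, given $\lambda(T)=s$, the matrix $U(T)$ has law $\pi_{b,s}$ once its columns are multiplied by independent uniform signs. These signs do not affect the product in (5.5).

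Taking $x=\mathbf 1_k$ and $y=\mathbf 1_m$ gives $K_{ij}^{b,\lambda(T)}(k,m)\ge0$ almost surely. The vector $\lambda(T)$ has a positive density in the interior of $\mathcal W$, and the kernel is continuous in $(b,s)$. Therefore $K^{b,s}_{ij}(k,m)\ge0$ for all $b,s\in\mathcal W$.

Finally, $K^{b,s}_{ij}(k,k)$ is the integral of the square of a continuous function against a measure of full support. This function equals $1/2$ when $u_i=(e_1+e_p)/\sqrt2$ and $u_j=(e_1-e_p)/\sqrt2$. Hence the integral is positive. ∎

### 5.3. Examples and counterexamples

**Example 1 (Rotation in a plane does not suffice).** Take $p=3$, $b=(3,1,0)$, $x=(3,2,0)$ and $s_1>s_2$. Condition $\pi_{b,s}$ on the span of $u_1,u_2$ being that of $v=(e_1+e_3)/\sqrt2$ and $e_2$. In this basis, $D_b$ compresses to $\operatorname{diag}(3/2,1)$ and $D_x$ to $\operatorname{diag}(3/2,2)$.

Write $u_1=v\cos\phi+e_2\sin\phi$. The angle $\phi$ has density proportional to $\exp\{(s_1-s_2)\cos(2\phi)/4\}$, while $x^U_{11}-x^U_{22}=-\tfrac12\cos2\phi$. The conditional mean of this difference is negative. The order in Corollary 2.1 therefore appears only after averaging over planes.

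**Example 2 (Noise that is not log-concave).** In Model G, let $A$ have an invariant law, and let $\sigma>0$ be random and independent of $(A,Z)$. Formula (3.2) holds given $\sigma$, and averaging over the posterior law of $(a,\sigma)$ preserves $\mathcal W$. So (1.2) holds for all such Gaussian scale mixtures, including multivariate Student noise.

**Example 3 (Log-concavity does not suffice).** Let $Y,Y'$ be independent symmetric $3\times3$ matrices, each with density proportional to $e^{-\operatorname{tr}Y/2}\mathbf 1\{Y\succ0\}$. Put $A=-Y$ and $S=A+Y'$. Both summands are log-concave and orthogonally invariant. The function $f(t)=-(t\wedge0)^2$ is nondecreasing, and $f(A)=-Y^2$.

Given $S=\operatorname{diag}(\tau,0,-2)$, the density of $Y$ is proportional to $e^{-\operatorname{tr}Y}$ on $\{Y\succ0,\ Y+S\succ0\}$. Let $N$ be the lower right $2\times2$ block of $Y$, and let $z=(Y_{12},Y_{13})^{\mathsf T}$. As $\tau\to\infty$, this set increases to $\{Y\succ0,\ N\succ\operatorname{diag}(0,2)\}$, and the conditional moments converge. We compute them under the limiting law.

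Given $N$, the vector $z$ is centred Gaussian with covariance $N/2$, and $Y_{11}-z^{\mathsf T}N^{-1}z$ is an independent standard exponential variable. Hence $Y_{11}$ is Gamma$(2)$, and
$$\mathbb E\,Y_{13}^2=\tfrac12\mathbb E\,Y_{33}>1.$$
The block $N$ has density proportional to $(\det N)^{1/2}e^{-\operatorname{tr}N}$ on $\{N\succ\operatorname{diag}(0,2)\}$. In the coordinates $Y_{22}>0$, $Y_{23}\in\mathbb R$ and $\rho=Y_{33}-Y_{23}^2/Y_{22}>2$, this density is proportional to
$$(Y_{22}\,\rho)^{1/2}\exp(-Y_{22}-\rho-Y_{23}^2/Y_{22}).$$
So $Y_{22}$ is also Gamma$(2)$, and $\mathbb E\,Y_{23}^2=\tfrac12\mathbb E\,Y_{22}=1$. It follows that
$$\mathbb E[f(A)_{11}-f(A)_{22}]=\mathbb E\,Y_{23}^2-\mathbb E\,Y_{13}^2<0.$$
Thus $I_1<I_2$ for large $\tau$. By continuity and invariance, the same holds on an open set of matrices $S$. This set has positive probability, so (1.2) fails.
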